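# How Quantile Merging Determines the Growth Rate of Transductive Prediction Sets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Joint prediction sets for $n$ test labels grow exponentially with $n$. A practical way to set their threshold is to form groups of $n$ calibration samples and merge quantiles of the group scores. We ask how the groups and the merging rule determine the exponent, and which choice is best. We derive the exponent for arbitrary overlapping groups, every monotone rule and bounded additive scores, without assuming a correct model. For the $K$-fold bootstrap, the rule matters only through one integer, its quorum. We then optimize over groups and rules together. With $J$ groups at error level $\alpha$, the least excess over the floor imposed by the pool has order $1/(\alpha J)$. Folds drawn without replacement and merged by arithmetic averaging attain this order with finite-sample coverage. Among all such folds and all symmetric merging functions, they also attain the optimal leading constant for small $\alpha$ and large folds.

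## 1 INTRODUCTION

Transductive conformal prediction returns one set of label sequences for a whole test batch (Vovk, 2013). Its split version, TSCP, partitions the calibration pool into groups of the batch size and takes a quantile of their scores (Behboodi et al., 2025). Anonymous (2026) instead resamples $K$ folds of groups and merges their quantiles. That work shows that merging stabilizes the threshold, but its effect on the expected set size is left unresolved, and the experiments do not single out a best merging function.

This suggests a design problem. *How do the groups and the merging rule determine the exponential growth rate of the set, and what is the best use of a given number of groups?*

We compute the rate of every scheme (Theorem 3.1) and use it to rank merging functions (Propositions 3.2 and 3.3). Merging turns out to lower the exponent itself: it can make the expected size exponentially smaller than that of TSCP, with the same coverage guarantee and the same inference algorithm. We then prove matching lower bounds over choices of groups and rules (Theorems 4.1 and 4.2).

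**Notation.** Logarithms are natural, $|\lambda|=\sum_j\lambda_j$, and $\Phi$ is the standard normal CDF.

**Preliminaries.** The $m$ calibration pairs and $n$ test pairs are i.i.d. from $P$, and the label set $\mathcal Y$ is finite. Fix a nonconformity score $s:\mathcal X\times\mathcal Y\to[0,b]$, such as a clipped negative log-probability. Let $S=s(X,Y)$ and $\tilde S=s(X,\tilde Y)$, where $\tilde Y$ is an independent uniform label. We assume that $S$ is not constant and that the score beats chance: $\mathbb ES<\mathbb E\tilde S$.

A candidate $y\in\mathcal Y^n$ has score $t(y)=\sum_{i=1}^ns(X_{m+i},y_i)$. A *scheme* has two parts, both chosen without looking at the data.

- **Groups.** Group $j\in[J]$ contains calibration sample $i$ exactly $a_{ij}$ times, with $\sum_ia_{ij}=n$. Its score is $T_j=\sum_ia_{ij}S_i$, where $S_i=s(X_i,Y_i)$.
- **A rule.** This is a nonempty family $\mathcal A$ of subsets of $[J]$ that is closed under supersets. Its *quorum* is $R=\min_{A\in\mathcal A}|A|$.

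The prediction set is
$$\Gamma=\big\{y:\{j:T_j\ge t(y)\}\in\mathcal A\big\}=\Big\{y:t(y)\le\max_{A\in\mathcal A}\min_{j\in A}T_j\Big\}.$$
Following Behboodi et al. (2025), its *efficiency rate* is $\gamma_{n,m}=n^{-1}\log\mathbb E|\Gamma|$. Unless stated otherwise, the expectation is over the data with the groups held fixed.

A $K$-fold scheme has $N_s$ groups per fold, so $J=KN_s$. If $c_k$ groups in fold $k$ satisfy $T_j\ge t(y)$, that fold reports $p_k=(1+c_k)/(N_s+1)$. The candidate is accepted when $M(p_1,\dots,p_K)>\alpha$. Here $M$ is a *merging function*: it is increasing, and it maps arbitrarily dependent p-values to a p-value (Vovk & Wang, 2020). We write
$$q=\alpha(N_s+1).$$

A fold is *disjoint* if its $nN_s$ samples are distinct. Its groups are then exchangeable with the test batch, so $p_k$ is a p-value. Merging disjoint folds therefore gives coverage at least $1-\alpha$ for all exchangeable data.

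## 2 RELATED WORKS

Behboodi et al. (2025) bound the efficiency rate below by the conditional entropy and a dispersion term. Their achievability bounds use a population threshold and do not depend on $m$. Anonymous (2026) derives the variance of conditional coverage for merged bootstrap quantiles when $n=1$, and leaves a comparison with sampling without replacement to future work. Lee et al. (2024) and Gazin et al. (2025) obtain valid batch predictions from individual ranks. Dhillon et al. (2024) express the expected size of split conformal sets through the distribution of candidate scores, as we also do. None of these works determines the rate of a threshold calibrated from groups.

The validity of the rules we use is known (Rüschendorf, 1982; Vovk & Wang, 2020; Gasparin & Ramdas, 2024), as is the idea of merging repeated splits (Solari & Djordjilović, 2022). Appendix C uses two standard couplings from this literature. One has constant sum. The other underlies the minimality of the Simes function among symmetric merging functions (Vovk et al., 2022).

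Theorem 3.1 uses Cramér's tilting method (Dembo & Zeitouni, 1998). The role of the quorum resembles the link between breakdown points and tails of estimators (He et al., 1990). The geometry behind Section 4 is related to list decoding of spherical codes (Alon et al., 2019).

## 3 EFFICIENCY RATE OF QUANTILE MERGING

The distribution and the score enter through two convex functions:
$$\Lambda(w)=\log\mathbb Ee^{wS},\qquad\Psi(x)=\log\mathbb E\sum_{y\in\mathcal Y}e^{-xs(X,y)}.$$
For $A\subseteq[J]$, define
$$F(A)=\min_{\lambda\in[0,\infty)^A}\Big\{\Psi(|\lambda|)+\frac1n\sum_{i=1}^m\Lambda\Big(\sum_{j\in A}\lambda_ja_{ij}\Big)\Big\},\qquad F(\emptyset)=\log|\mathcal Y|.\tag{1}$$

**Theorem 3.1.** Let $\varepsilon_n=n^{-1}\big(\log(4J)\max_j\sum_ia_{ij}^2\big)^{1/2}$. There is a constant $C=C(P,s)$ such that every scheme with $\varepsilon_n\le1/C$ satisfies
$$\boxed{-C\varepsilon_n\ \le\ \gamma_{n,m}-\max_{A\in\mathcal A}F(A)\ \le\ \frac{J\log2}{n}.}$$

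Appendix A contains the proof. The expected size is driven by pools in which all groups of one accepting set $A$ have unusually high scores. Such pools are less rare when those groups rest on a small part of the data.

From now on $m=\lceil Ln\rceil$ for a fixed $L>1$, and $n\to\infty$ with $J$ fixed. For $r>0$, let
$$G(r)=\min_{x\ge0}\{\Psi(x)+r\Lambda(x/r)\},$$
with minimizer $x_r$, and put $G(0)=\log|\mathcal Y|$. The function $G$ is strictly decreasing.

**Partitioning and the floor.** Jensen's inequality in eq. 1 gives $F(A)\ge G(m/n)$, so $G(L)$ is a floor for the exponents in Theorem 3.1. For $r$ disjoint groups without repeats, $F(A)=G(r)$. Hence TSCP has limiting rate
$$G\big(\lfloor\alpha(\lfloor L\rfloor+1)\rfloor\big).$$
In the exponent, a single partition uses only about an $\alpha$ fraction of the pool.

**Analysis for $K$ folds.** Let $Z_R\sim\mathrm{Poisson}(R/L)$, and define
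$$B(R)=\min_{x\ge0}\big\{\Psi(x)+L\,\mathbb E\Lambda(xZ_R/R)\big\},\qquad\kappa=\tfrac12x_L^2\,\Lambda''(x_L/L).$$

**Proposition 3.2.** Fix a rule with quorum $R\ge1$.

1. For bootstrap groups, $\gamma_{n,m}\to B(R)$ in probability over the draw of the groups.
2. For independent, uniformly drawn disjoint folds with $N_s\le L$, the rate converges in probability to a limit that is at most $B(R)$.
3. The function $B$ is strictly decreasing. It satisfies $B(R)\le G(L)+C/R$ with $C=C(P,s)$, and
$$\boxed{B(R)=G(L)+\frac{\kappa}{R}+O(R^{-2}).}$$
4. If $\mathbb E|\Gamma|$ also averages over the groups, both methods satisfy $\limsup_n\gamma_{n,m}\le G(L)+\kappa/R+O(R^{-2})$.

Appendix B contains the proof. By part 2, sampling with replacement brings no gain in the rate. By parts 1 and 3, ranking merging functions for the bootstrap amounts to comparing their quorums.

**Choice of merging function.**

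**Proposition 3.3.** For $K\ge2$, every merging function has quorum $R\le qK/2$. For $q>2$, the usual rules have the following quorums.

| Rule | Quorum |
|---|---|
| Twice the arithmetic mean | $\lfloor qK/2\rfloor-K+1$ |
| More than $K\tau$ votes at level $\alpha(1-\tau)$ | $(\lfloor K\tau\rfloor+1)\lfloor(1-\tau)q\rfloor\le q(K+1)^2/(4K)$ |
| $e\log K$ times the harmonic mean, $K\ge3$ | at most $qK/(e\log K)$ |
| Bonferroni, or the maximum | at most $q$ |

Appendix C contains the proof. Arithmetic averaging is within $K$ of the largest possible quorum. For large $q$ and $K$, its bootstrap excess over $G(L)$ is about half that of the best vote. The excess of harmonic averaging is larger by a factor of order at least $\log K$.

For $\alpha\le1/2$ and $\alpha(\lfloor L\rfloor+1)>2$, it follows that averaging sufficiently many random partitions has a strictly smaller rate than TSCP. It keeps finite-sample coverage and still uses a single threshold.

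## 4 GROUP BUDGET'S IMPACT ON EFFICIENCY

Could carefully designed groups, or a more elaborate rule, approach the floor faster? Define the *excess* of a sequence of schemes as $\liminf_n\gamma_{n,m}-G(L)$.

**Arbitrary groups and rules.** In the next theorem, groups may overlap in any pattern, but no group contains a sample twice. The rule need not come from a merging function.

**Theorem 4.1.** There are constants $c_0,C_0>0$, depending only on $(P,s)$, such that the following holds for all $\alpha\le1/8$, $L>1$ and $J$.

1. Every sequence of such schemes with at most $J$ groups and coverage at least $1-\alpha-o(1)$ under $P$ has excess at least
$$\boxed{c_0\min\{1,\ 1/(\alpha J)\}.}$$
2. If $\min\{J,\lfloor L\rfloor\}\ge4/\alpha$, arithmetic averaging of random disjoint folds, with at most $J$ groups in total, has limiting rate at most $G(L)+C_0/(\alpha J)$.

**The leading constant.** Let $\Delta_K$ be the infimum of the excess over all choices of $K$ disjoint folds and all symmetric merging functions.

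**Theorem 4.2.** Fix $\alpha\le1/200$ and $N_s\le L$ with $q>2$. Then
$$\boxed{\frac{2\kappa}{q}\,\eta(\alpha)\ \le\ \liminf_{K\to\infty}K\Delta_K\ \le\ \limsup_{K\to\infty}K\Delta_K\ \le\ \frac{2\kappa}{q-2},}$$
where
$$\eta(\alpha)=\frac{(\Phi^{-1}(1-20\alpha)-1)^2}{2\log(2e/\alpha)}\longrightarrow1\quad\text{as }\alpha\to0.$$
Random disjoint folds with arithmetic averaging achieve the upper bound.

Appendix D proves both theorems. Letting $K\to\infty$ first, and then $\alpha\to0$ and $q\to\infty$, the optimal excess in this class is $(2+o(1))\kappa/(\alpha J)$. The convergence of $\eta$ is slow, and we do not determine the optimal constant at fixed $\alpha$.

## 5 NUMERICAL EXAMPLE

Take ten classes, keep the label with probability $0.98$, and otherwise change it uniformly. Use the true negative log-probability as the score. Then
$$\Psi(x)=\Lambda(1-x)=\log\big(0.98^x+9(0.02/9)^x\big),\qquad G(r)=(r+1)\Psi\Big(\frac r{r+1}\Big).$$
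This is a Rényi entropy, as in guessing problems (Arikan, 1996). For $\alpha=0.1$ and $L=N_s=100$, the formulas give the values below. The two middle rows use the approximation $G(L)+\kappa/R$.

| Scheme | Quorum | Bits per label |
|---|---|---|
| One partition | 10 | 0.262 |
| 20 folds, majority vote | 55 | about 0.220 |
| 20 folds, arithmetic mean | 82 | about 0.217 |
| Floor $G(L)$ | | 0.210 |

For $K=5$ and $N_s=200$, as in Anonymous (2026), arithmetic averaging, majority voting and harmonic averaging have quorums 46, 30 and 19. This ranks them strictly as $n\to\infty$. The ranking need not be visible at $n\le20$, where the error term in Theorem 3.1 is substantial. All these comparisons concern the expected size, which can be far larger than the median size.

## A PROOF OF THEOREM 3.1

**Basic facts.** The law of $S$ is absolutely continuous with respect to that of $\tilde S$. Hence $\tilde S$ is nonconstant and $\operatorname{ess\,inf}\tilde S<\mathbb ES<\mathbb E\tilde S$. The function $-\Psi'$ decreases from $\mathbb E\tilde S$ to $\operatorname{ess\,inf}\tilde S$, so there is a unique $x_0>0$ with $-\Psi'(x_0)=\mathbb ES$.

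Let $v>0$ be a lower bound for both $\Psi''$ and $\Lambda''$ on $[0,x_0+1]$. Each derivative of $\Lambda$ is bounded on $\mathbb R$, being a cumulant of a variable in $[0,b]$.

Every partial derivative of the objective in eq. 1 is at least $\Psi'(|\lambda|)+\mathbb ES$. The minimum is therefore attained with $|\lambda|\le x_0$. The same holds for the limiting objectives below. Finally, $x_r$ solves $-\Psi'(x)=\Lambda'(x/r)$, so it lies in $(0,x_0)$ and increases with $r$.

**Upper bound.** Let $\tilde T$ be a sum of $n$ independent copies of $\tilde S$, independent of the pool. Then
$$\mathbb E|\Gamma|=|\mathcal Y|^n\,\mathbb P\big(\exists A\in\mathcal A:\ \min_{j\in A}T_j\ge\tilde T\big).\tag{2}$$
Bound the indicator of the event for $A$ by $\exp\sum_{j\in A}\lambda_j(T_j-\tilde T)$. At the minimizing $\lambda$, its contribution is $e^{nF(A)}$. There are at most $2^J$ sets $A$.

**Lower bound.** The case $\emptyset\in\mathcal A$ is trivial. Otherwise fix $A\in\mathcal A$ and its minimizer $\lambda$. Put
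$$x=|\lambda|,\qquad w_i=\sum_j\lambda_ja_{ij},\qquad t=-n\Psi'(x),\qquad\delta=bn\varepsilon_n.$$
Tilt the law of each $S_i$ by the density $e^{w_iS_i-\Lambda(w_i)}$. The optimality conditions for $\lambda$ say that, for $j\in A$, the tilted mean of $T_j$ is at least $t$, with equality when $\lambda_j>0$.

By Hoeffding's inequality and a union bound, all $T_j$ lie within $\delta$ of their tilted means with tilted probability at least $1/2$. On that event, $\min_AT_j\ge t-\delta$ and $\sum_iw_iS_i\le x(t+\delta)$. Undoing the tilt gives
$$\mathbb P\big(\min_AT_j\ge t-\delta\big)\ge\tfrac12\exp\Big(\sum_i\Lambda(w_i)-x(t+\delta)\Big).\tag{3}$$

For $C$ large enough we have $2\delta\le nv$. There is then $x'\in[x,x+1]$ with $-n\Psi'(x')=t-2\delta$. Tilt $\tilde T$ proportionally to $e^{-x'\tilde T}$. Since $\sum_ia_{ij}^2\ge n$, Hoeffding's inequality places $\tilde T$ in $[t-3\delta,t-\delta]$ with tilted probability at least $1/2$. Thus
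$$|\mathcal Y|^n\,\mathbb P(\tilde T\le t-\delta)\ge\tfrac12e^{n\Psi(x')+x'(t-3\delta)}\ge\tfrac12e^{n\Psi(x)+xt-3x'\delta},\tag{4}$$
where the last step uses convexity of $\Psi$. By independence, eqs. 2–4 give
$$\mathbb E|\Gamma|\ge\tfrac14\exp\big(nF(A)-(4x_0+3)\delta\big).$$
As $n\varepsilon_n\ge1$, the factor $1/4$ is absorbed into $C$. ∎

## B PROOF OF PROPOSITION 3.2

**Lemma B.1.** Suppose that $\varepsilon_n\to0$ and that the empirical law of the rows $(a_{i1},\dots,a_{iJ})$ converges to the law of a vector $a$ with $\mathbb Ea_j=1/L$ for all $j$. For a fixed rule,
$$\gamma_{n,m}\longrightarrow\max_{A\in\mathcal A}\ \min_{\lambda\in[0,\infty)^A}\big\{\Psi(|\lambda|)+L\,\mathbb E\Lambda(\lambda\cdot a)\big\}.\tag{5}$$

*Proof.* The entries are nonnegative and their empirical means $n/m$ converge to $\mathbb Ea_j$, so they are uniformly integrable. Since $\Lambda$ is Lipschitz, the objectives in eq. 1 converge pointwise. They are uniformly Lipschitz on $\{|\lambda|\le x_0\}$, so their minima converge. Apply Theorem 3.1. ∎

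For bootstrap groups, one row converges in law to independent $\mathrm{Poisson}(1/L)$ coordinates. For disjoint folds, the limit has independent blocks, one per fold. Each block equals any given unit vector with probability $1/L$, and is zero otherwise.

In both cases the rows are exchangeable and any two are asymptotically independent, so the empirical law converges in probability. Also $\mathbb E\sum_ia_{ij}^2\le2n$. Lemma B.1 therefore applies in probability.

**Parts 1 and 3.** For Poisson coordinates, symmetry and convexity allow equal weights in eq. 5. A set $A$ thus contributes $B(|A|)$. Realizing $Z_R$ as a partial sum of these coordinates gives
$$\mathbb E[Z_R/R\mid Z_{R+1}]=Z_{R+1}/(R+1).$$
The minimizer defining $B(R)$ is positive because $\mathbb ES<\mathbb E\tilde S$. Strict Jensen's inequality gives $B(R+1)<B(R)$, so the maximum in eq. 5 is $B(R)$.

The variable $xZ_R/R$ has mean $x/L$ and variance $x^2/(LR)$. Since $\Lambda''\le b^2/4$, we get $B(R)\le G(L)+x_0^2b^2/(8R)$. Its third and fourth central moments are $O(1/(LR^2))$. Taylor's theorem gives, uniformly on $[0,x_0]$,
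$$L\,\mathbb E\Lambda(xZ_R/R)=L\Lambda(x/L)+\frac{x^2\Lambda''(x/L)}{2R}+O(R^{-2}).$$
On this interval, $\Psi(x)+L\Lambda(x/L)$ is strongly convex and $x^2\Lambda''(x/L)$ is Lipschitz. Minimizing therefore changes the value at $x_L$ by only $O(R^{-2})$.

**Part 2.** Given $A\in\mathcal A$, put weight $x/R$ on any $R$ of its groups. Then $\lambda\cdot a=xZ/R$, where $Z$ is a sum of independent Bernoulli variables with total mean $R/L$.

For convex $f$ and integers $k\ge0$, we have $f(k)\ge f(0)+k(f(1)-f(0))$. Replacing the Bernoulli variables one at a time by Poisson variables with the same means can therefore only increase $\mathbb E\Lambda(xZ/R)$. So $A$ contributes at most $B(R)$.

**Part 4.** Put
$$\theta=x_L/L,\quad\mu=\Lambda'(\theta),\quad\lambda=x_L/R,\quad c=e^{\Lambda(\theta+\lambda)-\Lambda(\theta)},\quad\hat M=\frac1m\sum_ie^{\lambda S_i}.$$
For any $R$ groups, the expectation of $\exp(\lambda\sum_jT_j)$ over their draw is at most $\hat M^{nR}$. This is an equality for the bootstrap. For disjoint folds, apply Theorem 4 of Hoeffding (1963) within each fold: a continuous convex function of a sample sum has no larger mean without replacement than with replacement.

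Use $\log\hat M\le\log c+\hat M/c-1$, and take a union bound over $R$-subsets in eq. 2. This gives
$$\limsup_n\gamma_{n,m}\le\Psi(x_L)+R\log c+L\log\mathbb E\exp\Big(\frac RL\big(e^{\lambda S}/c-1\big)\Big).$$
The last exponent equals $\theta(S-\mu)+h(S)$, where $\|h\|_\infty=O(1/(LR))$ and $h$ has mean zero under the $\theta$-tilt. The last term is therefore $L\Lambda(\theta)-x_L\mu+O(R^{-2})$. Also $R\log c=x_L\mu+\kappa/R+O(R^{-2})$. Adding the terms proves the claim. ∎

## C PROOF OF PROPOSITION 3.3

Let $U_1,\dots,U_K$ be uniform on $[0,1]$, with any dependence, and let $\alpha<\alpha'<1$. Using an independent coin, form the vector $(\alpha'U_k)_k$ with probability $\alpha'$, and $(\alpha'+(1-\alpha')U_k)_k$ otherwise. The result has uniform marginals, so $M$ is at most $\alpha$ on it with probability at most $\alpha<\alpha'$.

Hence $M(\alpha'U_1,\dots,\alpha'U_K)>\alpha$ with positive probability. For such an outcome, monotonicity shows that the counts
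$$c_k=\lfloor\alpha'(N_s+1)U_k\rfloor\tag{6}$$
are accepted.

For $K\ge2$ we can arrange $\sum_kU_k=K/2$ almost surely. Use pairs $(U,1-U)$ and, if $K$ is odd, one triple $(U,\{U+\frac12\},\{-2U\})$, where braces denote fractional parts. Thus $R\le\alpha'(N_s+1)K/2$. Let $\alpha'\downarrow\alpha$.

The table follows from the acceptance conditions.

- Arithmetic averaging accepts exactly when $\sum_kc_k>qK/2-K$.
- A vote needs $\lfloor K\tau\rfloor+1$ folds with $c_k\ge\lfloor(1-\tau)q\rfloor$.
- Harmonic averaging accepts the constant counts $\lfloor q/(e\log K)\rfloor$.
- Bonferroni accepts the constant counts $\lfloor q/K\rfloor$, and the maximum accepts $(\lfloor q\rfloor,0,\dots,0)$. ∎

We also record a consequence for symmetric $M$. Take $U_k=\{U+k/K\}$, whose $k$-th smallest value is at most $k/K$. With $\alpha'$ close enough to $\alpha$, eq. 6 and monotonicity show that
$$\text{every permutation of }\big(\lfloor qk/K\rfloor\big)_{k=1}^K\text{ is accepted.}\tag{7}$$

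## D PROOFS FOR SECTION 4

### D.1 Reduction to a Gaussian problem

Take a sequence of schemes without repeats inside a group, with excess $\Delta$. Pass to a subsequence that attains the lower limit, has a constant number $J$ of groups and a constant rule, and has a convergent row law. Write $a\in\{0,1\}^J$ for the limiting row.

If $\emptyset\in\mathcal A$, then $\Delta\ge G(0)-G(1)>0$, which suffices for both lower bounds. Assume otherwise.

For functions of $a$, set $\langle u,u'\rangle=L\,\mathbb E[uu']$. Let $g$ be a standard Gaussian vector in the span of the functions $a_j-1/L$, and put
$$\xi_j=\langle a_j-1/L,\ g\rangle.$$
Each $\xi_j$ has variance $1-1/L$. Let $\xi_0\sim\mathcal N(0,1/L)$ be independent of $g$.

By the central limit theorem, the standardized group scores converge to a Gaussian vector with covariances $L\,\mathbb E[a_ja_k]$. This is the law of $(\xi_0+\xi_j)_j$. The standardized true test score converges to an independent standard normal variable. Subtracting $\xi_0$, we find that coverage converges to
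$$\mathbb P\big(\{j:\xi_j\ge W\}\in\mathcal A\big),\qquad W\sim\mathcal N(0,1+1/L)\text{ independent of }g.\tag{8}$$

For $A\in\mathcal A$, let $\lambda$ be its minimizer in eq. 5, and put $x=|\lambda|$ and $u_A=\lambda\cdot a-x/L$. Since $\mathbb Eu_A=0$,
$$\Delta\ge\big[\Psi(x)+L\Lambda(x/L)-G(L)\big]+L\,\mathbb E\big[\Lambda(x/L+u_A)-\Lambda(x/L)-\Lambda'(x/L)u_A\big].\tag{9}$$
Both brackets are nonnegative. As $\lambda\cdot a\in[0,x_0]$, strong convexity gives
$$\Delta\ge\tfrac v2(x-x_L)^2+\tfrac v2\|u_A\|^2.\tag{10}$$

A small excess thus forces every accepting set to have a weighted average of the $\xi_j$ with small variance. Coverage, on the other hand, requires one of these averages to be large with constant probability. We compare the two requirements by counting sets.

### D.2 Proof of Theorem 4.1

Let $d_A^2\le1$ be the least variance of a convex combination of $(\xi_j)_{j\in A}$, and let $d=\max_{A\in\mathcal A}d_A$. We have $\|u_A\|^2\ge x^2d_A^2$. Minimizing eq. 10 over $x$ gives
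$$\Delta\ge\frac{v\,x_L^2d^2}{2(1+d^2)}\ge\frac{v\,x_1^2d^2}{4}.\tag{11}$$

Put $z=\Phi^{-1}(1-2\alpha)>2/3$ and $A_z=\{j:\xi_j\ge z\}$. Coverage fails in eq. 8 if $A_z\notin\mathcal A$ and $W\ge z$. These events are independent and $\mathbb P(W\ge z)\ge2\alpha$. Hence $\mathbb P(A_z\in\mathcal A)\ge1/2$.

Let $k=8\alpha J\le J$. Since $\mathbb E|A_z|\le2\alpha J$, Markov's inequality gives $\mathbb P(|A_z|>k)\le1/4$. With probability at least $1/4$, therefore, some $A\in\mathcal A$ has $|A|\le k$ and $\min_A\xi_j\ge z$. In particular, $k\ge1$.

For a fixed $A\in\mathcal A$, the Gaussian tail bound for its least variable convex combination gives $\mathbb P(\min_A\xi_j\ge z)\le e^{-z^2/(2d^2)}$. There are at most $(eJ/k)^k$ sets of size at most $k$. Consequently,
$$\frac{z^2}{2d^2}\le\log4+k\log\frac e{8\alpha}\le k\log\frac e{2\alpha}\le8kz^2.$$
The last step uses $2\alpha\ge(2\pi)^{-1/2}e^{-(z+1)^2/2}$ and $z>2/3$. Thus $d^2\ge1/(128\alpha J)$, and eq. 11 proves part 1.

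For part 2, take $N_s=\min\{J,\lfloor L\rfloor\}$ and $K=\lfloor J/N_s\rfloor$. Then $q\ge4$ and $KN_s\ge J/2$. Arithmetic averaging has quorum
$$R\ge K(q-2)/2\ge qK/4\ge\alpha J/8.$$
Apply parts 2 and 3 of Proposition 3.2. ∎

### D.3 Proof of Theorem 4.2

The upper bound follows from Proposition 3.2 and $R\ge K(q-2)/2$.

For the lower bound, apply Section D.1, for each $K$, to a sequence with excess $\Delta\le\Delta_K+K^{-2}$. Then $\Delta=O(1/J)$. All limits below are as $K\to\infty$, with $\alpha$, $N_s$ and $L$ fixed. Put $z=\Phi^{-1}(1-20\alpha)>1$ and $k=q(K+1)/2$, and let $\mathcal A'$ consist of the members of $\mathcal A$ of size at most $k$.

**Step 1: a small accepting set has high scores.** Within a disjoint fold, the variables $\xi_0+\xi_j$ are independent standard normals. The number that exceed $z$ is binomial with mean $20\alpha N_s\ge10q$. Call the fold *poor* if this number is below $q$. By Chebyshev's inequality, this has probability at most $1/(8q)$.

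By Markov's inequality, at most $K/(2q)$ folds are poor with probability at least $3/4$. For $K\ge2q$, the vector in eq. 7 has at least $K/(2q)$ zeros. Its entries are at most $q$ and sum to at most $k$. Assign zeros to the poor folds, and in every other fold select the required number of groups with $\xi_0+\xi_j\ge z$. Since $\mathbb P(\xi_0>1)<1/4$,
$$\mathbb P\big(\exists A\in\mathcal A':\ \min_A\xi_j\ge z-1\big)\ge\tfrac12.$$
By eq. 10, $x\to x_L$ uniformly over $A$. Also $\langle u_A,g\rangle=\sum_j\lambda_j\xi_j$. With probability at least $1/2$, therefore,
$$\max_{A\in\mathcal A'}\langle u_A,g\rangle\ge x_L(z-1)-o(1).\tag{12}$$

**Step 2: large values of $u_A$ are negligible.** To get the constant $\kappa$, we must replace $v$ in eq. 10 by $\Lambda''(x_L/L)$. This is legitimate only where $u_A$ is small.

Let $\ell(a)$ be the variance of the Gaussian value $g(a)$. Then $L\,\mathbb E\ell$ is the dimension of the span, which is at most $J$. Put $H=\{\ell>J^{3/2}\}$, so that $L\,\mathbb P(H)\le J^{-1/2}$. With $\epsilon=J^{-1/8}$, split
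$$u_A=u_A\mathbf 1_H+u_A'+u_A'',$$
where $u_A'=u_A\mathbf 1\{|u_A|>\epsilon\}\mathbf 1_{H^c}$ and $u_A''=u_A\mathbf 1\{|u_A|\le\epsilon\}\mathbf 1_{H^c}$.

For the first piece, simultaneously for all $A$,
$$|\langle u_A\mathbf 1_H,g\rangle|\le x_0\max_j|\langle(a_j-1/L)\mathbf 1_H,g\rangle|=O_{\mathbb P}\big(J^{-1/4}\sqrt{\log J}\big),$$
because each of these $J$ Gaussian variables has variance at most $J^{-1/2}$.

For the second piece, the mean of $L\,\mathbb E_a[g^4\mathbf 1_{H^c}]$ is $3L\,\mathbb E[\ell^2\mathbf 1_{H^c}]\le3J^{5/2}$. By eq. 10, $\|u_A\|^2=O(1/J)$. Hölder's inequality gives, again simultaneously for all $A$,
$$|\langle u_A',g\rangle|\le\big(\epsilon^{-2/3}\|u_A\|^2\big)^{3/4}\big(L\,\mathbb E_a[g^4\mathbf 1_{H^c}]\big)^{1/4}=O_{\mathbb P}(J^{-1/16}).$$

**Step 3: counting.** Restrict the expectation in eq. 9 to $\{|u_A|\le\epsilon\}$ and apply Taylor's theorem. Uniformly over $A$,
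$$\|u_A''\|^2\le\frac{(2+o(1))\Delta}{\Lambda''(x_L/L)}.$$
The variable $\langle u_A'',g\rangle$ is centered Gaussian with variance at most $\|u_A''\|^2$. Moreover, $|\mathcal A'|\le(eJ/k)^k\le(2e/\alpha)^k$. A union bound and Step 2 give, with probability tending to one,
$$\max_{A\in\mathcal A'}\langle u_A,g\rangle\le\Big(\frac{(4+o(1))\,\Delta\,k\log(2e/\alpha)}{\Lambda''(x_L/L)}\Big)^{1/2}+o(1).$$
Comparing with eq. 12 and using $k/K\to q/2$, we conclude that
$$\liminf_{K\to\infty}K\Delta_K\ge\frac{x_L^2\Lambda''(x_L/L)(z-1)^2}{2q\log(2e/\alpha)}=\frac{2\kappa}{q}\,\eta(\alpha).\qquad∎$$
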